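\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[right=3.5cm,left=3.5cm]{geometry}

\newcommand{\JL}{{\sf JL}}
\newcommand{\LP}{{\sf LP}}
\newcommand{\JE}{{\sf JL}^{\exists}}
\newcommand{\JO}{{\sf JL}^{\omega}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\CS}{{\mathcal{CS}}}
\newcommand{\TCS}{{\mathcal{TCS}}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\fv}{\mathrm{fv}}

\begin{document}
\title{Interpolation for Justification Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the extensions of the justification logic {\sf J} by the axioms jT, jD, j4, jB and j5. When the constant specification gives internalization, all of them, including the Logic of Proofs $\LP$, lack Craig interpolation and Beth definability. For {\sf J}, {\sf JT}, {\sf J4} and $\LP$, with finitely many schemes for each constant, we obtain uniform interpolation by adding existentially quantified conjunctions of justification assertions. If in addition every tautology has a constant of its own, this is the least extension with Craig interpolation. By iterating it we obtain conservative extensions with both internalization and uniform interpolation. When the schemes are computable in polynomial time, these extensions of the four logics are decidable, and the existence of an interpolant in the original language is in $\Pi^p_2$. For Artemov's $\LP$ the latter problem is $\Pi^p_2$-complete.
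\end{abstract}

\section{Introduction}

In justification logics the modal formula $\Box A$ is replaced by assertions $t:A$, where the term $t$ records a reason for $A$ (see \cite{A2008}). The main example is Artemov's Logic of Proofs $\LP$ \cite{A2001}, which corresponds to {\sf S4}. The correspondence with modal logic rests on \emph{internalization}: every theorem is provably justified by some term. To have internalization, one needs a sufficiently large constant specification, that is, a stock of axioms justified by constants.

Tableaux for $\LP$ were given by Fitting \cite{Fitting2005}, Renne \cite{Renne2006} and Finger \cite{Finger2010}. Ghari \cite{Ghari2014,Ghari2016} gave tableaux for the counterparts of the usual modal logics between {\sf K} and {\sf S5}, together with a subformula property. In that property the subformulas of the constant specification count as subformulas of the root. If every axiom is justified by a constant, then every formula counts. So it remains to be seen whether the logics with internalization have analytic proofs in a stronger sense, and whether they have Craig interpolation, which is the usual consequence of such proofs. The closest earlier work on interpolation is Sidon's paper \cite{Sidon1998} on operational logics of proofs.\footnote{We were not able to consult the text of \cite{Sidon1998}. As we recall it, it distinguishes weak from strong interpolation and concerns the early systems without axiom necessitation. We claim no novelty for this distinction, or for Theorem \ref{thm:empty} in the case of $\LP$.}

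This paper answers both questions and determines what has to be added to recover interpolation. In Section \ref{sec:failure} we show that all the logics of \cite{Ghari2014} have interpolation for propositional variables if the constant specification is empty, and that all of them lose interpolation and Beth definability if it gives internalization. If it is also closed under substitution, then every finite tableau system needs exponentially many subformulas in some of its proofs.

The main results concern {\sf J}, {\sf JT}, {\sf J4} and $\LP$, where each constant justifies finitely many schemes. In Section \ref{sec:tableaux} we add formulas $\exists\bar v\,(t_1:F_1\wedge\dots\wedge t_n:F_n)$, in which the bound variables do not occur in the terms $t_i$, and give tableaux for the resulting logic $\JE$. In Section \ref{sec:uniform} we prove that $\JE$ has \emph{uniform} interpolation, a property that {\sf S4} lacks \cite{GZ1995}. We also prove that $\JE$ is the least semantic extension of $\JL$ with Craig interpolation, provided that every tautology has a constant of its own. In Section \ref{sec:omega} we allow the new formulas under justification terms, and obtain a conservative extension with both internalization and uniform interpolation. In Section \ref{sec:existence} we characterize the implications that already have an interpolant in $\JL$. If the schemes are computable in polynomial time, then both extensions are decidable, and $\JE$-validity and interpolant existence are in $\Pi^p_2$. This is the known upper bound for derivability in $\JL$ \cite{Kuznets2000}.

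Several methods are borrowed. The generation of evidence from a finite set is due to Mkrtychev \cite{Mkrtychev1997}, and its analysis by unification to Kuznets \cite{Kuznets2000} and Krupski \cite{Krupski2006}. The idea of repairing interpolation is from \cite{ABM2003}. Ten Cate and Comer \cite{tCC} showed that interpolation forces conjunctive queries into extensions of the guarded fragment. We follow their strategy of finding an implication with only one possible interpolant. Deciding interpolant existence through indistinguishable models follows Jung and Wolter \cite{JW2021}. Quantifiers over justifications occur in Fitting's \cite{Fitting2008}, but his formulas $\exists x\,x:F$ are not allowed here.

\section{Justification logics}\label{sec:logics}

We follow the notation of \cite{Ghari2014}. There are countably infinite sets of propositional variables $p,q,\dots$, justification variables $x,y,\dots$, and constants. \emph{Terms} are generated from justification variables and constants by $\cdot$ and $+$, and by those of the unary operations $!$, $\bar{?}$, $?$ that appear in the axioms of the logic. The set $Fm$ of \emph{formulas} is given by
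\[ A::= p\mid\bot\mid\neg A\mid A\to A\mid t:A. \]
Negation is primitive, and $\top,\wedge,\vee,\leftrightarrow$ are the usual abbreviations. Implication associates to the right, and $\cdot$ to the left. We call $t:A$ an \emph{assertion}, and $t$ its \emph{head}.

A \emph{variable} is a variable of either sort. A \emph{substitution} sends propositional variables to formulas and justification variables to terms. We write $A\sigma$ for the result of applying $\sigma$ to $A$, and $\sigma\tau$ for $\sigma$ followed by $\tau$. An expression, or a set of expressions, \emph{avoids} a set $X$ of variables if no member of $X$ occurs free in it.

\begin{definition}\label{def:logics}
The axioms of {\sf J} are the propositional tautologies and
\begin{description}
\item[Sum.] $s:A\to(s+t):A$ and $s:A\to(t+s):A$,
\item[jK.] $s:(A\to B)\to(t:A\to s\cdot t:B)$.
\end{description}
A justification logic $\JL$ has in addition any selection of the axioms
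\begin{description}
\item[jT.] $t:A\to A$,
\item[jD.] $t:\bot\to\bot$,
\item[j4.] $t:A\to\ !t:t:A$,
\item[jB.] $\neg A\to\bar{?}t:\neg t:A$,
\item[j5.] $\neg t:A\to\ ?t:\neg t:A$.
\end{description}
Logics are named after their axioms, and $\LP$ is {\sf JT4}.
\end{definition}

A \emph{constant specification} $\CS$ is a set of formulas $c_n:\dots:c_1:A$, with $n\geq1$, constants $c_i$ and an axiom $A$, such that deleting $c_n$ from a member with $n>1$ gives a member. The theorems of $\JL_\CS$ are obtained from the axioms and the members of $\CS$ by Modus Ponens. We write $\vdash A$ if $A$ is a theorem.

\begin{definition}
A constant specification $\CS$ is
\begin{enumerate}
\item \emph{internalizing} if for every theorem $A$ there is a variable-free term $a$ with $\vdash a:A$;
\item \emph{schematic} if for every constant $c$ there is a set $S(c)$ of formulas such that $c:F\in\CS$ if{f} $F$ is a substitution instance of a member of $S(c)$;
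\item \emph{finitely schematic} if moreover every $S(c)$ is finite;
\item \emph{separating} if it is finitely schematic and for every tautology $F\in Fm$ there is a constant $c$ with $S(c)=\{F\}$.
\end{enumerate}
\end{definition}

For a schematic $\CS$ we regard the function $S$ as given. In this case the theorems are closed under substitution.

\begin{example}\label{ex:cs}
The largest constant specification is schematic. Artemov's original logic is $\LP_\TCS$, where $\TCS$ consists of all $c:A$ such that $A$ is an instance of Sum, jK, jT, j4, or one of a fixed finite list of schemes axiomatizing classical logic. This specification is finitely schematic. For any $\JL$, choose distinct constants $c_{A,n}$ for all axioms $A$ and all $n\geq1$. The formulas $c_{A,n}:\dots:c_{A,1}:A\sigma$ form a separating specification. All three are internalizing, by the usual induction on proofs \cite{A2001,A2008}.
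\end{example}

We need Mkrtychev models only for the logics without jB and j5.

\begin{definition}\label{def:model}
Let $\JL$ be one of {\sf J}, {\sf JD}, {\sf JT}, {\sf J4}, {\sf JD4}, $\LP$. A \emph{model} of $\JL_\CS$ is a pair $\M=(\E,\V)$, where $\V$ is a valuation of the propositional variables and $\E$ assigns a set of formulas to each term, such that:
\begin{enumerate}
\item if $A\to B\in\E(s)$ and $A\in\E(t)$, then $B\in\E(s\cdot t)$;
\item $\E(s)\cup\E(t)\subseteq\E(s+t)$, and $F\in\E(c)$ whenever $c:F\in\CS$;
\item with j4, $A\in\E(t)$ implies $t:A\in\E(!t)$; with jD, $\bot\notin\E(t)$.
\end{enumerate}
The relation $\M\Vdash A$ follows $\V$ on propositional variables and is classical on the connectives. Without jT, $\M\Vdash t:A$ if{f} $A\in\E(t)$. With jT, $\M\Vdash t:A$ if{f} $A\in\E(t)$ and $\M\Vdash A$. A formula is \emph{valid} if it is true in all models.
\end{definition}

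\begin{theorem}[\cite{Mkrtychev1997,Kuznets2000,KuznetsPhD}]\label{thm:mk}
For these six logics and any $\CS$, the theorems of $\JL_\CS$ are exactly the valid formulas.
\end{theorem}

For these logics and a set $\Theta$ of assertions, let $\Cl(\Theta)$ be the closure of $\Theta\cup\CS$ under the rules
\[
\frac{s:(A\to B)\quad t:A}{s\cdot t:B}\qquad
\frac{s:A}{s+t:A}\qquad\frac{t:A}{s+t:A}\qquad
\frac{t:A}{!t:t:A}\ \text{(with j4)}.
\]
This is the calculus of \cite{Krupski2006,KuznetsPhD}. Induction on derivations gives the following facts.
\begin{description}
\item[(C1)] If $\CS$ is schematic, then $\Cl(\Theta)\sigma\subseteq\Cl(\Theta\sigma)$.
\item[(C2)] The members of $\Cl(\Theta)$ follow from $\Theta$ in $\JL_\CS$, and so are true in every model of $\Theta$.
\item[(C3)] All heads in a derivation of $t:A$ are subterms of $t$.
\end{description}

\section{Interpolation}

A \emph{weak interpolant} of $A\to B$ is a formula $C$ such that $\vdash A\to C$, $\vdash C\to B$, and every propositional variable of $C$ occurs in both $A$ and $B$. It is a \emph{strong interpolant} if the same holds for its justification variables. Constants may always be used. A logic has weak (strong) interpolation if all its provable implications have weak (strong) interpolants. It has the \emph{Beth property} if, whenever $\vdash D(p)\wedge D(q)\to(p\leftrightarrow q)$ with $q$ not in $D(p)$, there is a formula $C$ without $p$ such that $\vdash D(p)\to(p\leftrightarrow C)$.

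\subsection{$\JL$-interpolants}\label{sec:failure}

In this section $\JL$ is any logic of Definition \ref{def:logics}. We begin by showing that the axioms alone do not obstruct weak interpolation.

\begin{theorem}\label{thm:empty}
$\JL_\emptyset$ has weak interpolation.
\end{theorem}
\begin{proof}
Let $\vdash A\to B$. Let $P_1$ be the set of propositional variables that occur in $A$ but not in $B$, and $P_2$ the set of those that occur in $B$ but not in $A$. A formula is \emph{mixed} if it contains variables from both sets. Define a translation $^*$ that fixes propositional variables and $\bot$, commutes with $\neg$ and $\to$, and satisfies
\[
(t:F)^*=\begin{cases}
t:F&\text{if $F$ is not mixed,}\\
\bot&\text{if $F$ is a mixed implication,}\\
F^*&\text{otherwise.}
\end{cases}
\]
Unmixed formulas are fixed by $^*$. We claim that mixed axioms become tautologies. This is clear for tautologies and Sum. The antecedent of a mixed instance of jK becomes $\bot$. For mixed $F$ the formula $(t:F)^*\to F^*$ is a tautology. It is the translation of jT, and its contrapositive is the translation of jB. The axioms j4 and j5 take the form $G\to G$, and jD is never mixed.

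Hence $A\to B$, which equals $(A\to B)^*$, follows tautologically from finitely many unmixed axioms. Let $H_1$ be the conjunction of those that avoid $P_2$, and $H_2$ the conjunction of the others, which avoid $P_1$. Regard assertions as atoms and take a classical interpolant $C$ of the tautology $H_1\wedge A\to(H_2\to B)$. Then $C$ avoids $P_1\cup P_2$. Substituting $\bot$ for its propositional variables that occur in neither $A$ nor $B$ gives a weak interpolant.\qed
\end{proof}

The negative results use one family of structures for all the logics. A \emph{test structure} is a pair $(\E,\V)$ in which $\E(t)=Fm$ whenever $t$ is neither a variable nor of the form $s\cdot s'$. No other condition is imposed. In a test structure, whatever the logic, $t:A$ is true if{f} $A\in\E(t)$ and $A$ is true.

\begin{lemma}\label{lem:test}
In a test structure, every false axiom has the form $s:(A\to B)\to(t:A\to s\cdot t:B)$ with $A\to B\in\E(s)$, $A\in\E(t)$ and $B\notin\E(s\cdot t)$. Every false member of $\CS$ is such an axiom prefixed by constants.
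\end{lemma}
\begin{proof}
The truth clause gives jT and jD. If $t$ is a constant, a sum, or begins with a unary operation, then $t:A$ is true if{f} $A$ is true. Together with jT this gives Sum, j4, jB and j5, and also the claim about $\CS$. If $s:(A\to B)$ and $t:A$ are true, then so is $B$. Thus jK fails only as described.\qed
\end{proof}

\begin{theorem}[Failure of interpolation]\label{thm:failure}
If $\CS$ is internalizing, then $\JL_\CS$ has neither weak interpolation nor the Beth property.
\end{theorem}
\begin{proof}
Write $I_p$ for $p\to p$. By internalization and Sum there is a variable-free term $a$ with $\vdash a:(I_p\to I_q)$ and $\vdash a:(I_q\to I_p)$. By jK,
\begin{equation}\label{eq:main}
\vdash x:I_p\to a\cdot x:I_q,
\end{equation}
and the same holds with $p$ and $q$ exchanged. Define $\E_0$, and $\E_r$ for $r\in\{p,q\}$, by
\[
\E_0(x)=\{I_p\},\qquad \E_r(x)=\emptyset,\qquad \E_r(a\cdot x)=Fm\setminus\{I_r\},
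\]
all other values being $Fm$. By Lemma \ref{lem:test}, each of these three functions makes all theorems true under any valuation.

Let $\V$ make all propositional variables true. The antecedent of (\ref{eq:main}) is true in $(\E_0,\V)$, and its consequent is false in $(\E_q,\V)$. By induction, these two structures agree on all formulas that avoid $\{p,q\}$. So (\ref{eq:main}) has no weak interpolant.

Now let
\[
D(p)=(p\wedge x:I_p)\vee(\neg p\wedge\neg\,a\cdot x:I_p).
\]
From (\ref{eq:main}) and its symmetric form we get $\vdash D(p)\wedge D(q)\to(p\leftrightarrow q)$. Let $\V'$ differ from $\V$ exactly at $p$. Then $D(p)\wedge p$ is true in $(\E_0,\V)$, and $D(p)\wedge\neg p$ is true in $(\E_p,\V')$. These structures agree on all formulas without $p$, so no such formula defines $p$.\qed
\end{proof}

Test structures also limit the subformula property. A \emph{rule} consists of a finite set $\Phi$ of premises and finite sets $\Psi_1,\dots,\Psi_m$ of conclusions, one for each new branch, such that $\vdash\bigwedge\Phi\to\bigvee_i\bigwedge\Psi_i$. We call this implication the \emph{formula of the rule}. If $m=0$, the rule closes the branch. A \emph{finite tableau system} applies substitution instances of finitely many rules, possibly under side conditions. It may also close a branch that contains $\neg c:F$ with $c:F\in\CS$. Both systems of \cite{Ghari2014} are of this kind, even with unrestricted cut. In the next theorem subformulas are meant in the ordinary sense.

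\begin{theorem}[Failure of the subformula property]\label{thm:subformula}
Let $\CS$ be schematic and internalizing. There are theorems $A_n$ of length $O(n)$ with the following property. For every finite tableau system there is a number $d$ such that, for $n>d$, at least $2^{n-d}$ distinct implications occur as subformulas in any proof of $A_n$.
\end{theorem}
\begin{proof}
Take variable-free terms $a_0$ and $k$ with $\vdash a_0:\top$ and $\vdash k:(p\to q\to p)$, and put $a_{n+1}=k\cdot a_n$. Then $\vdash a_n:(F_1\to\dots\to F_n\to\top)$ for all formulas $F_i$. So
\[
A_n=\bigwedge_{i=1}^n(x_i:p\vee x_i:q)\to a_n\cdot x_1\cdots x_n:\top
\]
is a theorem.

Fix $\ell=(\ell_1,\dots,\ell_n)\in\{p,q\}^n$. For $0\leq i\leq n$ put $s_i=a_n\cdot x_1\cdots x_i$ and $G_i=\ell_{i+1}\to\dots\to\ell_n\to\top$. Let $\M_\ell$ be the test structure in which all propositional variables are true,
\[
\E(x_i)=\{\ell_i\},\qquad \E(s_i)=Fm\setminus\{G_i\}\qquad(1\leq i\leq n),
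\]
and all other values are $Fm$. Then $A_n$ is false in $\M_\ell$. By Lemma \ref{lem:test}, a false axiom has the form $s_{i-1}:G_{i-1}\to(x_i:\ell_i\to s_i:G_i)$ with $G_{i-1}\in\E(s_{i-1})$, which forces $i=1$. Thus every axiom or member of $\CS$ that is false in $\M_\ell$ has $G_0$ as a subformula.

Given a finite tableau system, choose a finite set $\mathcal H$ of axioms and members of $\CS$ from which the formulas of all its rules follow tautologically. Let $d$ exceed the depth of every member of $\mathcal H$. Consider a closed tableau for $\neg A_n$. It shows that $A_n$ follows tautologically from the members of $\CS$ used to close branches and the formulas $H\sigma$, where $H\in\mathcal H$ and $\sigma$ is the substitution used in some application of a rule. We take $\sigma$ to fix the variables that do not occur in that rule.

All these formulas are axioms or members of $\CS$. One of them is false in $\M_\ell$, and so contains $G_0$. If it was used to close a branch, then $G_d$ is a subformula of a formula of the tableau. If it is $H\sigma$, then $G_d$ occurs in it at depth at least $d$, and hence inside $v\sigma$ for some propositional variable $v$. As $G_d$ is not a variable, $v$ occurs in the rule. So again $G_d$ is a subformula of a formula of the tableau. As $\ell$ varies, $G_d$ takes $2^{n-d}$ values.\qed
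\end{proof}

In particular, the clause about $\CS$ cannot be removed from the definition of subformulas in \cite{Ghari2014}, whatever finite set of rules is used. The remaining clauses produce no new implications.

\subsection{$\JE$-tableaux}\label{sec:tableaux}

From now on $\JL$ is one of {\sf J}, {\sf JD}, {\sf JT}, {\sf J4}, {\sf JD4}, $\LP$, and $\CS$ is schematic. An interpolant of (\ref{eq:main}) ought to say that $x$ justifies \emph{some} formula of the form $F\to F$. We add statements of this kind to the language.

\begin{definition}
A \emph{query} is an expression $Q=\exists\bar v\,\Theta$, where $\Theta$ is a finite set of assertions of $\JL$ and $\bar v$ is a finite set of variables, none of which occurs in the head of a member of $\Theta$. An \emph{instance} of $Q$ is a set $\Theta\tau$, where $\tau$ fixes all variables outside $\bar v$. We put $\M\Vdash Q$ if{f} $\M$ satisfies some instance of $Q$. The \emph{$\JE$-formulas} are built from propositional variables, $\bot$ and queries by $\neg$ and $\to$.
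\end{definition}

An assertion $t:F$ is identified with the query that has $\Theta=\{t:F\}$ and no bound variables. So every $\JL$-formula is a $\JE$-formula with the same meaning. We write $\fv(A)$ for the set of free variables of $A$. Bound variables may be renamed, and substitutions act on free variables without capture. For $\JE$, interpolation and the Beth property refer to validity and free variables.

For a set $\Pi$ of assertions, write $\Pi\rhd Q$ if some instance of $Q$ is contained in $\Cl(\Pi)$. If $\Xi$ is an instance of $Q$, then $\Xi\sigma$ is an instance of $Q\sigma$. So (C1) gives
\begin{equation}\label{eq:subst}
\Pi\rhd Q\quad\text{implies}\quad\Pi\sigma\rhd Q\sigma.
\end{equation}

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{2.6}
\begin{tabular}{|c|}
\hline
$\quad\dfrac{\neg\neg A}{A}\,(F\neg)\qquad
\dfrac{\neg(A\to B)}{A,\ \neg B}\,(F{\to})\qquad
\dfrac{A\to B}{\neg A\mid B}\,(T{\to})\quad$\\
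$\dfrac{t:A}{A}\,(T{:})\ \text{with jT}\qquad\quad
\dfrac{\exists\bar v\,\Theta}{\Theta[\bar u/\bar v]}\,(T\exists)$\\[2mm]
\hline
In $(T\exists)$ the variables $\bar u$ are distinct and new. They are called \emph{witnesses}.\\
\hline
\end{tabular}\vspace{0.3cm}
\caption{Tableau rules for $\JE$.}\label{table:rules}
\end{table}

The tableau rules are shown in Table \ref{table:rules}. For a set $\Sigma$ of formulas, let $\Sigma^+$ be the set of assertions that belong to $\Sigma$. We call $\Sigma$ \emph{closed} if
\begin{enumerate}
\item[(i)] it contains $\bot$, or a formula and its negation; or
\item[(ii)] $\neg Q\in\Sigma$ and $\Sigma^+\rhd Q$ for some query $Q$; or
\item[(iii)] $\JL$ contains jD and $t:\bot\in\Cl(\Sigma^+)$ for some $t$.
\end{enumerate}
Otherwise $\Sigma$ is \emph{open}. By (C1) and (\ref{eq:subst}), if $\Sigma$ is closed then so is $\Sigma\sigma$.

A set is \emph{saturated} if it is closed under the rules. For $(T{\to})$ this means that it contains one of the two conclusions. For $(T\exists)$ it means that it includes some instance of each of its queries. A union of saturated sets is saturated. To decide whether a saturated set is closed, it suffices in (i) to look for $\bot$ and for pairs $p,\neg p$. Indeed, the propositional rules reduce any complementary pair to $\bot$, to such a pair, or to a pair $Q,\neg Q$, which gives (ii).

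A \emph{complete tableau} for a finite set $\Phi$ starts with $\Phi$ and applies every applicable rule once to every formula of every branch, whether the branch is closed or not. It is finite, and its branches, regarded as sets, are saturated.

\begin{example}\label{ex:k}
Let $k$ be a constant with $S(k)=\{p\to q\to p\}$. The propositional rules turn the negation of
\[
x:p\to(\exists q\{y:q\}\to k\cdot x\cdot y:p)
\]
into a single branch containing $x:p$, $\exists q\{y:q\}$ and $\neg\,k\cdot x\cdot y:p$. The rule $(T\exists)$ adds $y:r$. Since $k:(p\to r\to p)\in\CS$, the branch is closed by (ii).
\end{example}

\begin{lemma}\label{lem:lift}
Let $T$ be a complete tableau for $\Phi$, and let $\Sigma\supseteq\Phi\sigma$ be saturated. Then $\Gamma\tau\subseteq\Sigma$ for some branch $\Gamma$ of $T$ and some $\tau$ that differs from $\sigma$ only on witnesses. If $\Sigma$ is open, so is $\Gamma$.
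\end{lemma}
\begin{proof}
Descend from the root, starting with $\tau=\sigma$. The rules other than $(T\exists)$ commute with substitution, and at $(T{\to})$ we follow a conclusion whose image is in $\Sigma$. When $(T\exists)$ is applied to $Q$, the set $\Sigma$ includes an instance of $Q\tau$. Define $\tau$ on the new witnesses so that it sends the conclusions to this instance. The last claim holds because substitutions preserve closed sets.\qed
\end{proof}

A model is \emph{finitary} if it satisfies a finite set $\Theta$ of assertions such that $\E(t)=\{F\mid t:F\in\Cl(\Theta)\}$ for all $t$.

\begin{theorem}[Soundness and completeness]\label{thm:complete}
Let $T$ be a complete tableau for a finite set $\Phi$ of $\JE$-formulas. The following are equivalent:
\begin{enumerate}
\item[(a)] $\Phi$ has a model;
\item[(b)] $\Phi$ is contained in an open saturated set;
\item[(c)] $T$ has an open branch;
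\item[(d)] $\Phi$ has a finitary model.
\end{enumerate}
Moreover, the valid $\JE$-formulas are closed under substitution.
\end{theorem}
\begin{proof}
The formulas true in a model form a saturated set, which is open by (C2). So (a) implies (b). Lemma \ref{lem:lift} shows that (b) implies (c), and clearly (d) implies (a).

Let $\Gamma$ be an open branch. Put $\E(t)=\{F\mid t:F\in\Cl(\Gamma^+)\}$, and $\V(p)=1$ if{f} $p\in\Gamma$. This is a model, since (iii) fails. We show that $A\in\Gamma$ implies $\M\Vdash A$, and that $\neg A\in\Gamma$ implies $\M\not\Vdash A$. We use induction, first on $\JL$-formulas and then on $\JE$-formulas. The propositional cases are standard. If $t:F\in\Gamma$, then $F\in\E(t)$. With jT we also have $F\in\Gamma$, so $F$ is true. In either case $t:F$ is true. Any other query in $\Gamma$ has an instance in $\Gamma$, and so is true. Finally, if $\M\Vdash Q$ then $\Gamma^+\rhd Q$, and so $\neg Q\notin\Gamma$. Thus (c) implies (d).

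For the last claim, if $\neg A\sigma$ lies in an open saturated set, then by Lemma \ref{lem:lift} a complete tableau for $\neg A$ has an open branch.\qed
\end{proof}

We next reduce the relation $\rhd$ to unification. Let $\Pi$ be a finite set of assertions and let $Q=\exists\bar v\,\{t_1:F_1,\dots,t_n:F_n\}$, with $\bar v$ renamed to new variables. The variables of $\Pi$ and the free variables of $Q$ are called \emph{rigid}.

\begin{definition}\label{def:plan}
A \emph{plan} for $Q$ over $\Pi$ is a forest of $n$ trees together with a set of equations. Each node $\nu$ carries a term $t_\nu$ and a new propositional variable $w_\nu$. If $\nu$ is the $i$th root, then $t_\nu=t_i$ and $w_\nu=F_i$ is an equation. In addition, each node is of one of the following kinds.
\begin{enumerate}
\item It has children $\alpha,\beta$ with $t_\nu=t_\alpha\cdot t_\beta$. Its equation is $w_\alpha=w_\beta\to w_\nu$.
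\item It has one child $\alpha$, and $t_\nu$ is $t_\alpha+s$ or $s+t_\alpha$ for some $s$. Its equation is $w_\nu=w_\alpha$.
\item It has one child $\alpha$, and $t_\nu=\ !t_\alpha$. Its equation is $w_\nu=t_\alpha:w_\alpha$.
\item It is a leaf with the equation $w_\nu=F$, where $t_\nu:F\in\Pi$.
\item It is a leaf and $t_\nu$ is a constant $c$. Its equation is $w_\nu=F$, where $F$ is a copy of a member of $S(c)$ written in new variables.
\item It is a leaf with no equation of its own. Such a leaf is a \emph{gap}.
\end{enumerate}
The \emph{unknowns} are all the new variables, including $\bar v$. A \emph{solution} is a substitution that moves only unknowns and makes the two sides of every equation identical.
\end{definition}

A solution $\theta$ turns a plan into derivations of the members of an instance of $Q$, with $t_\nu:w_\nu\theta$ at the node $\nu$. Conversely, any such derivations determine a plan and a solution. Therefore, for every set $\Theta$ of assertions:
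\begin{description}
\item[(P)] $\Pi\cup\Theta\rhd Q$ if{f} some plan has a solution $\theta$ with $t_\nu:w_\nu\theta\in\Theta$ for all gaps $\nu$.
\end{description}
The nodes of a plan correspond to distinct occurrences of subterms in the $t_i$. So if $\CS$ is finitely schematic, there are finitely many plans, up to the names of the unknowns.

We use the standard facts on unification. A solvable system has a \emph{most general solution} $\mu$, which uses only symbols of the system and satisfies $\theta=\mu\theta$ for every solution $\theta$. One can test solvability, and compute $\mu$ as a directed acyclic graph, in polynomial time \cite{PW1978}.

\begin{theorem}[Complexity]\label{thm:complexity}
Suppose that $\JL$ does not contain jD, $\CS$ is finitely schematic, and $S$ is computable in polynomial time. Then validity of $\JE$-formulas is in $\Pi^p_2$.
\end{theorem}
\begin{proof}
A formula $A$ is valid if{f} every branch of a complete tableau for $\neg A$ is closed. Queries are not nested and each is expanded once, so a branch can be computed in polynomial time from the choices made at $(T{\to})$. By (P), condition (ii) is certified by a solvable plan without gaps. Hence closure of a branch is in NP.\qed
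\end{proof}

\subsection{$\JE$-interpolants}\label{sec:uniform}

A negated query $\neg Q$ on a branch forbids any further evidence that would complete a derivation of $Q$. The next lemma describes this evidence by queries that do not mention the variables to be eliminated.

\begin{lemma}\label{lem:residue}
Let $\Pi$ be a finite set of assertions, $Q$ a query, and $Z$ a finite set of variables. There is a set $R(\Pi,Q,Z)$ of queries, whose free variables are rigid and outside $Z$, such that for every set $\Theta$ of assertions:
\begin{enumerate}
\item if $K\in R(\Pi,Q,Z)$ and $\Theta\rhd K\sigma$, then $\Pi\sigma\cup\Theta\rhd Q\sigma$;
\item if $\Theta$ avoids $Z$ and $\Pi\cup\Theta\rhd Q$, then $\Theta\rhd K$ for some $K\in R(\Pi,Q,Z)$.
\end{enumerate}
If $\CS$ is finitely schematic, then $R(\Pi,Q,Z)$ is finite.
\end{lemma}
\begin{proof}
Take one copy of each plan for $Q$ over $\Pi$, with unknowns outside $Z$. For a solvable plan with most general solution $\mu$, let
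\[
\Xi=\{t_\nu:w_\nu\mu\mid\nu\text{ is a gap}\},
\]
and let $\bar u$ be the set of unknowns in $\Xi$. If $\Xi$ avoids $Z$, put $K=\exists\bar u\,\Xi$ into $R(\Pi,Q,Z)$. This is a query, because the terms $t_\nu$ contain only rigid variables. The claims about free variables and finiteness are immediate.

For 1, we have $\Pi\cup\Xi\rhd Q$ by (P). An instance of $K\sigma$ has the form $\Xi\sigma'$, where $\sigma'$ agrees with $\sigma$ on all rigid variables. By (\ref{eq:subst}), $\Pi\sigma\cup\Xi\sigma'\rhd Q\sigma$. If $\Xi\sigma'\subseteq\Cl(\Theta)$, it follows that $\Pi\sigma\cup\Theta\rhd Q\sigma$.

For 2, take a plan and a solution $\theta$ as in (P). Since $\theta=\mu\theta$, we have $\Xi\theta\subseteq\Theta$. Now $\theta$ fixes the variables in $Z$, and $\Theta$ avoids $Z$. So $\Xi$ avoids $Z$. Hence the plan contributes a query $K$, and $\Xi\theta$ is an instance of $K$.\qed
\end{proof}

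\begin{theorem}[Uniform interpolation]\label{thm:uniform}
Let $\CS$ be finitely schematic, $A$ a $\JE$-formula, and $X\subseteq\fv(A)$. If $\JL$ contains jD, assume that $X$ consists of propositional variables. There is a $\JE$-formula $U$ with $\fv(U)\subseteq\fv(A)\setminus X$ such that:
\begin{enumerate}
\item $A\to U$ is valid;
\item if a $\JE$-formula $B$ avoids $X$ and $A\to B$ is valid, then $U\to B$ is valid.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a complete tableau $T$ for $A$. Let $Y=\fv(A)\setminus X$, and let $Z$ consist of $X$ and the witnesses of $T$. All free variables in $T$ lie in $Y\cup Z$. For an open branch $\Gamma$, let $\Gamma^0$ be the set of members of $\Gamma^+$ whose heads avoid $Z$. Let $U_\Gamma$ be the conjunction of
\begin{enumerate}
\item[(U1)] the formulas $p$ and $\neg p$ that belong to $\Gamma$ and have $p\in Y$;
\item[(U2)] the query $\exists Z\,\Gamma^0$;
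\item[(U3)] the formulas $\neg K$, where $\neg Q\in\Gamma$ and $K\in R(\Gamma^+,Q,Z)$.
\end{enumerate}
Let $U$ be the disjunction of the $U_\Gamma$ over all open branches. Then $\fv(U)\subseteq Y$. In both parts of the proof we use criterion (b) of Theorem \ref{thm:complete}.

\smallskip\noindent{\bf Part 1.}
Suppose that an open saturated set $\Sigma$ contains $A$ and $\neg U$. By Lemma \ref{lem:lift}, $\Gamma\tau\subseteq\Sigma$ for an open branch $\Gamma$ and some $\tau$ that moves only witnesses. By saturation, $\Sigma$ contains the negation of a conjunct of $U_\Gamma$. This conjunct is not of type (U1), since those belong to $\Gamma\tau$. It is not (U2), since $\Gamma^0\tau\subseteq\Sigma^+$ is an instance of that query. So $K\in\Sigma$ for some $\neg Q\in\Gamma$ and $K\in R(\Gamma^+,Q,Z)$. Then $\Sigma^+\rhd K$ and $K=K\tau$. Lemma \ref{lem:residue}(1) gives $\Sigma^+\rhd Q\tau$. But $\neg Q\tau\in\Sigma$, so $\Sigma$ is closed, a contradiction.

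\smallskip\noindent{\bf Part 2.}
Let $B$ avoid $X$. Renaming variables outside $\fv(A)$ affects the validity of neither $A\to B$ nor $U\to B$. So we may assume that $B$ avoids $Z$. Fix a complete tableau $T'$ for $\neg B$ with witnesses outside $Y\cup Z$. Then $T'$ avoids $Z$.

Suppose that an open saturated set $\Sigma$ contains $U$ and $\neg B$. It contains all conjuncts of $U_\Gamma$ for some open branch $\Gamma$. By (U2) and Lemma \ref{lem:lift}, there are an open branch $\Delta$ of $T'$ and a substitution $\tau$ with
\begin{equation}\label{eq:joint}
(\Gamma^0\cup\Delta)\tau\subseteq\Sigma.
\end{equation}
Here $\tau$ combines a substitution for $Z$ with one for the witnesses of $T'$, and it fixes $Y$. We claim that the saturated set $\Gamma\cup\Delta$ is open. As it contains $A$ and $\neg B$, this shows that $A\to B$ is not valid.

For (i), both $\Gamma$ and $\Delta$ are open. So it suffices to exclude that $p$ is in one of them and $\neg p$ in the other. In that case $p\in Y$, and both formulas are in $\Sigma$ by (U1) and (\ref{eq:joint}). This is impossible.

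For (ii), let $\Gamma^+\cup\Delta^+\rhd Q$. Suppose first that $\neg Q\in\Delta$. The heads of $Q$ avoid $Z$, and every instance of $Q$ has the same heads. By (C3), $\Gamma^0\cup\Delta^+\rhd Q$. Then $\Sigma^+\rhd Q\tau$ by (\ref{eq:subst}) and (\ref{eq:joint}), while $\neg Q\tau\in\Sigma$, a contradiction. Suppose next that $\neg Q\in\Gamma$. Since $\Delta^+$ avoids $Z$, Lemma \ref{lem:residue}(2) gives $K\in R(\Gamma^+,Q,Z)$ with $\Delta^+\rhd K$. As $K\tau=K$, we get $\Sigma^+\rhd K$. But $\neg K\in\Sigma$ by (U3), again a contradiction.

For (iii), let $\JL$ be {\sf JD} or {\sf JD4}. The rule $(T{:})$ is absent, so the heads in $\Gamma^+$ are heads of queries of $A$. Their variables are free justification variables of $A$, which are not in $X$. Thus $\Gamma^0=\Gamma^+$. By (C1) and (\ref{eq:joint}), if (iii) held for $\Gamma\cup\Delta$, it would hold for $\Sigma$.\qed
\end{proof}

\begin{example}
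Let $k$ be as in Example \ref{ex:k}, let $A=x:p\wedge\neg\,k\cdot x\cdot y:p$, and let $X=\{p\}$. Only one solvable plan has gaps that avoid $p$. It uses the scheme of $k$ and the hypothesis $x:p$, and has a gap at $y$. So $U$ is $\exists p\{x:p\}\wedge\neg\exists q\{y:q\}$.
\end{example}

For Craig interpolation the finiteness assumption is not needed.

\begin{theorem}[Craig interpolation]\label{thm:craig}
For every schematic $\CS$, the logic $\JE$ has weak interpolation and the Beth property. If $\JL$ does not contain jD, it has strong interpolation.
\end{theorem}
\begin{proof}
Let $A\to B$ be valid. Let $X$ be $\fv(A)\setminus\fv(B)$, restricted to propositional variables if $\JL$ contains jD. Repeat the preceding proof, fixing both $T$ and $T'$ at the start, with new and disjoint witnesses. In (U3), for each $\neg Q\in\Gamma$ and each branch $\Delta$ of $T'$, keep just one $K\in R(\Gamma^+,Q,Z)$ with $\Delta^+\rhd K$, if there is one. The resulting formula $U$ is finite. Part 1 is unaffected, and Part 2 needs only the queries that were kept. The Beth property follows by interpolating $D(p)\wedge p\to(D(q)\to q)$ and substituting $p$ for $q$.\qed
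\end{proof}

We now show that for separating specifications every query is needed. To compare $\JE$ with extensions of arbitrary syntax, we describe formulas by their meaning.

\begin{definition}\label{def:extension}
A \emph{point} is a pair $(\M,\sigma)$ of a finitary model and a substitution. An \emph{abstract formula} $\varphi$ is a set of points together with a finite set $\fv(\varphi)$ of variables, such that membership of $(\M,\sigma)$ depends only on $\M$ and the values of $\sigma$ on $\fv(\varphi)$. A $\JE$-formula $A$ is regarded as the abstract formula $\{(\M,\sigma)\mid\M\Vdash A\sigma\}$.

An \emph{extension} of $\JL_\CS$ is a family of abstract formulas that contains the $\JL$-formulas and is closed under Boolean operations. It has \emph{Craig interpolation} if for all its members $\varphi\subseteq\psi$ it has a member $\chi$ with $\varphi\subseteq\chi\subseteq\psi$ and $\fv(\chi)\subseteq\fv(\varphi)\cap\fv(\psi)$.
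\end{definition}

By Theorem \ref{thm:complete}, inclusion between $\JE$-formulas is the same as validity of the implication.

\begin{theorem}[Least extension]\label{thm:least}
Let $\JL$ be {\sf J}, {\sf JT}, {\sf J4} or $\LP$, and let $\CS$ be separating. Then $\JE$ is the least extension of $\JL_\CS$ with Craig interpolation. That is, it has Craig interpolation, and every extension with Craig interpolation contains, for each $\JE$-formula, a member with the same points.
\end{theorem}
\begin{proof}
The first claim is Theorem \ref{thm:craig}. For the second, it suffices to consider a query $Q=\exists\bar v\,\{t_1:F_1,\dots,t_n:F_n\}$ with $n\geq1$. Let $q$ be a new propositional variable. Let $H$ be a $\JL$-formula whose variables are exactly $q$ and those of $\fv(Q)$, and put $G=H\to H$. Take a constant $c$ with $S(c)=\{F_1\to\dots\to F_n\to G\}$, and put
\[
A=t_1:F_1\wedge\dots\wedge t_n:F_n,\qquad B=c\cdot t_1\cdots t_n:G.
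\]
Then $A\to B$ is valid, and the variables common to $A$ and $B$ are those of $\fv(Q)$. Let $\chi$ be an interpolant in the given extension. We show that $\chi$ and $Q$ have the same points.

If $\M\Vdash Q\sigma$, then $\M\Vdash A\sigma'$ for some $\sigma'$ that agrees with $\sigma$ on $\fv(Q)$. So $(\M,\sigma')\in\chi$, and hence $(\M,\sigma)\in\chi$.

Conversely, let $(\M,\sigma)\in\chi$, and let $\Theta$ be a finite set witnessing that $\M$ is finitary. Choose a propositional variable $r$ that does not occur in $\Theta$. Let $\sigma'$ send $q$ to $r$ and agree with $\sigma$ elsewhere. Then $(\M,\sigma')\in\chi$. So $\M\Vdash B\sigma'$, and $B\sigma'\in\Cl(\Theta)$.

An assertion that contains $r$ and has a head of the form $s\cdot s'$ belongs to neither $\Theta$ nor $\CS$. It can only be derived by the rule for $\cdot$, and then the left premise also contains $r$. Applying this $n$ times, we find formulas $D_i$ with $t_i\sigma:D_i\in\Cl(\Theta)$ and
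\[
c:(D_1\to\dots\to D_n\to G\sigma')\in\Cl(\Theta).
\]
The last assertion contains $r$ and its head is a constant, so it belongs to $\CS$. By the choice of $c$, there is a substitution $\rho$ with $F_i\rho=D_i$ and $G\rho=G\sigma'$. The second equation shows that $\rho$ agrees with $\sigma$ on $\fv(Q)$. Hence the assertions $t_i\sigma:D_i$ form an instance of $Q\sigma$. They are true in $\M$ by (C2).\qed
\end{proof}

\subsection{$\JO$-interpolants}\label{sec:omega}

In this section and the next, $\JL$ is {\sf J}, {\sf JT}, {\sf J4} or $\LP$, and $\CS$ is finitely schematic. In $\JE$ a quantifier cannot occur under a justification term, so the new valid formulas are not internalized. We now remove this restriction.

Let $L_0$ be the language of $\JL$. The language $L_{n+1}$ adds to $L_n$ a constant $c_F$ for each formula $F$ of $L_n$, and a connective $[Q]$ for each query $Q$ over $L_n$, unless these were added earlier. If $\bar y$ lists $\fv(Q)$ in a fixed order, then $[Q]$ takes one argument of the appropriate sort for each member of $\bar y$. Let $L_\omega$ be the union of these languages.

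The symbols $c_F$ and $[Q]$ are unanalysed. Thus formulas of $L_\omega$ have no bound variables, and a substitution acts on $[Q](\bar e)$ only through $\bar e$. The \emph{unfolding} of $F=[Q](\bar e)$ is the query $\hat F=Q[\bar e/\bar y]$. Its free variables are the variables of $F$, and unfolding commutes with substitution.

\begin{definition}
The logic $\JO_\CS$ has the language $L_\omega$. It has the axioms of $\JL$, the formulas $c:F\sigma$ for $c$ in $L_0$ and $F\in S(c)$, Modus Ponens, and the following:
\begin{description}
\item[$\exists$I.] $\bigwedge\Xi\to F$, where $F=[Q](\bar e)$ and $\Xi$ is an instance of $\hat F$.
\item[$\exists$E.] From $\bigwedge\Theta\to G$ infer $F\to G$, where $F=[Q](\bar e)$, $\hat F=\exists\bar v\,\Theta$, and $F$ and $G$ avoid $\bar v$.
\item[Nec.] From any theorem $F$ infer $c_F:F\sigma$.
\end{description}
\end{definition}

Put $S(c_F)=\{F\}$ if $F$ is a theorem, and $S(c_F)=\emptyset$ otherwise. Define $\Cl$ and plans over $L_\omega$ using this extended $S$, whose values are still finite. In the tableau rules and the closure conditions, the role of queries is now played by the assertions and the formulas $[Q](\bar e)$, each of the latter being treated as its unfolding.

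We need a rank. Terms, propositional variables and $\bot$ have rank $0$. Put
\begin{gather*}
r(\neg F)=r(t:F)=r(F)+1,\qquad r(F\to G)=\max(r(F),r(G))+1,\\
r([Q](\bar e))=r(Q)+\max\nolimits_i r(e_i)+1,
\end{gather*}
where $r(Q)$ is the largest rank of an assertion in $Q$, and empty maxima are $0$. This is defined by induction on $n$ for the formulas of $L_n$. By induction on $F$, we have $r(F\sigma)\leq r(F)+\max_v r(v\sigma)$, where $v$ ranges over the variables of $F$. Hence the assertions in $\hat F$ have smaller rank than $F$. It follows that complete tableaux are finite. Lemma \ref{lem:lift} holds with the same proof.

\begin{lemma}\label{lem:omega}
A finite set $\Phi$ of formulas is consistent in $\JO_\CS$ if{f} it is contained in an open saturated set.
\end{lemma}
\begin{proof}
If there is no such set, then all branches of a complete tableau for $\Phi$ are closed. A closed branch $\Gamma$ is inconsistent, because $\Cl(\Gamma^+)$ follows from $\Gamma^+$ and we have $\exists$I. If all extensions of a branch by a rule are inconsistent, then so is the branch. For $(T\exists)$ this is $\exists$E. Hence $\Phi$ is inconsistent.

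Conversely, by Lemma \ref{lem:lift} we may take an open branch $\Gamma$ of a complete tableau for $\Phi$. Put $E=\Cl(\Gamma^+)$. The truth definition of Section \ref{sec:tableaux} would now be circular in the presence of jT. To avoid this, we give each propositional variable a formula and a truth value independently. For a substitution $\rho$ and a valuation $\V$, define $\rho,\V\Vdash F$ by induction on $r(F)$. Propositional variables follow $\V$, the connectives are classical, and:
\begin{itemize}
\item $\rho,\V\Vdash t:F$ if{f} $(t:F)\rho\in E$ and, in the presence of jT, $\rho,\V\Vdash F$;
\item if $F=[Q](\bar e)$ and $\hat F=\exists\bar v\,\Theta$, then $\rho,\V\Vdash F$ if{f} $\rho',\V'\Vdash\Theta$ for some $\rho',\V'$ that differ from $\rho,\V$ only on $\bar v$.
\end{itemize}
As in first-order logic, induction on $r(F)$ gives two facts.
\begin{enumerate}
\item[(A)] The truth of $F$ depends only on the values of $\rho$ and $\V$ on its variables, and not on the names chosen for $\bar v$.
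\item[(B)] $\rho,\V\Vdash F\sigma$ if{f} $\sigma\rho,\V^\sigma\Vdash F$, where $\V^\sigma(p)=1$ if{f} $\rho,\V\Vdash p\sigma$.
\end{enumerate}

We show by induction on proofs that every theorem is true for all $\rho$ and $\V$. The axioms Sum, jK and j4 hold because $E=\Cl(E)$, and jT holds by the truth clause. An axiom $c:F\sigma$ with $c$ in $L_0$ has the form $c_n:\dots:c_1:A$, where $A$ is an axiom of $\JL$. All substitution instances of $c_i:\dots:c_1:A$ are in $E$, so these formulas are true by induction on $i$. Modus Ponens is clear. The axiom $\exists$I follows from (A) and (B), and the rule $\exists$E is sound by (A). For Nec, $F$ is a theorem, so $c_F:F\sigma\rho\in E$. Also $F\sigma$ is true, by the induction hypothesis and (B).

Now let $\rho$ be the identity, and let $\V(p)=1$ if{f} $p\in\Gamma$. We show by induction on $r(F)$ that $F$ is true if $F\in\Gamma$, and false if $\neg F\in\Gamma$. Only the case $F=[Q](\bar e)$ differs from Theorem \ref{thm:complete}. If $F\in\Gamma$, the conclusions of $(T\exists)$ are in $\Gamma$ and have smaller rank. So they are true, and $F$ is true by $\exists$I. If $F$ is true, then $E$ includes an instance $\Theta\rho'$ of $\hat F$, and so $\neg F\notin\Gamma$. Thus $\Phi$ and all theorems are true together, and $\Phi$ is consistent.\qed
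\end{proof}

\begin{theorem}[Interpolation with internalization]\label{thm:omega}
Let $\JL$ be {\sf J}, {\sf JT}, {\sf J4} or $\LP$, and let $\CS$ be finitely schematic. Then $\JO_\CS$ is a conservative extension of $\JL_\CS$. It is closed under substitution, internalizes all its theorems, and has uniform interpolation for both sorts of variables. It is decidable if $S$ is computable on the constants of $L_0$.
\end{theorem}
\begin{proof}
Internalization is Nec. Closure under substitution follows from Lemmas \ref{lem:lift} and \ref{lem:omega}. Lemma \ref{lem:residue} uses only (P) and (\ref{eq:subst}), which hold over $L_\omega$. The proof of Theorem \ref{thm:uniform} uses validity only through criterion (b) and closure under substitution. Lemma \ref{lem:omega} supplies that criterion for $\JO_\CS$. So the proof applies, with each query $K$ in (U2) and (U3) written as the formula $[K](\bar y)$, where $\bar y$ lists $\fv(K)$.

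For a formula of $L_0$, complete tableaux are the same in both logics, and so are the plans. The solvability of a plan does not depend on the additional symbols, since a most general solution does not use them. By (P), the same branches are closed. Theorems \ref{thm:mk} and \ref{thm:complete} now give conservativity.

Finally, a formula $G$ of $L_n$ is a theorem if{f} all branches of a complete tableau for $\neg G$ are closed. This tableau lies in $L_n$. By (P), closure can be decided once we know $S(c)$ for the finitely many constants in its heads. For a constant $c_F$ among them, $F$ belongs to $L_{n-1}$. So $S(c_F)$ is found by recursion on $n$.\qed
\end{proof}

\subsection{Existence of $\JL$-interpolants}\label{sec:existence}

We return to the original language. Let $A$ and $B$ be $\JL$-formulas and $W$ a finite set of variables. A \emph{$W$-interpolant} is a $\JL$-formula $C$ that avoids $W$ and satisfies $\vdash A\to C$ and $\vdash C\to B$.

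For strong interpolants, take as $W$ the variables that occur in exactly one of $A$ and $B$. For weak interpolants, take the propositional ones among them. Variables of $C$ that occur in neither formula can be replaced by $\bot$ or by a constant. The explicit definitions of $p$ from $D$ are the $\{p\}$-interpolants of $D\wedge p\to(D\to p)$.

Fix complete tableaux for $A$ and for $\neg B$. They have no witnesses.

\begin{definition}
Let $\Gamma_1$ be a branch of the first tableau and $\Gamma_2$ a branch of the second. Let $(E_1,E_2)$ be the least pair of sets of assertions such that $\Gamma_i^+\subseteq E_i=\Cl(E_i)$, and such that an assertion avoiding $W$ belongs to $E_1$ if{f} it belongs to $E_2$. The two branches are \emph{compatible} if
\begin{enumerate}
\item both are open;
\item there is no $p\notin W$ with $p$ in one branch and $\neg p$ in the other;
\item for $i=1,2$, no member of $E_i$ has its negation in $\Gamma_i$.
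\end{enumerate}
\end{definition}

Membership in $E_i$ is witnessed by a finite \emph{joint derivation}. It applies the rules of $\Cl$ on each side, and may \emph{transfer} an assertion that avoids $W$ from one side to the other.

\begin{lemma}\label{lem:criterion}
$A\to B$ has a $W$-interpolant if{f} there is no compatible pair of branches.
\end{lemma}
\begin{proof}
Let $\Gamma_1,\Gamma_2$ be compatible. Put $\E_i(t)=\{F\mid t:F\in E_i\}$. Put $\V_i(p)=1$ if{f} $p\in\Gamma_i$, or $p\notin W$ and $p\in\Gamma_{3-i}$. The induction in the proof of Theorem \ref{thm:complete} shows that the model $\M_i=(\E_i,\V_i)$ satisfies $\Gamma_i$. Here condition 2 is used for negated variables, and condition 3 for negated assertions. So $\M_1\Vdash A$ and $\M_2\not\Vdash B$. By induction, the two models agree on all formulas that avoid $W$. Hence there is no $W$-interpolant.

Suppose now that no pair is compatible. For each pair we find a finite set $\mathcal D$ of formulas avoiding $W$, such that no model of $\Gamma_1$ agrees on $\mathcal D$ with a model of $\Gamma_2$. If condition 1 fails, take $\mathcal D=\emptyset$. If condition 2 fails for $p$, take $\mathcal D=\{p\}$. If condition 3 fails, take a joint derivation of an offending assertion, and let $\mathcal D$ be the set of assertions transferred in it. Suppose that $\M_1\Vdash\Gamma_1$ and $\M_2\Vdash\Gamma_2$ agree on $\mathcal D$. By induction on the derivation, each assertion obtained on side $i$ is true in $\M_i$. This is impossible for the last one.

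For each model of $\Gamma_1$, form the conjunction of the true members of $\mathcal D$ and the negations of the false ones. Let $C_{\Gamma_1,\Gamma_2}$ be the disjunction of these finitely many conjunctions. It is true in all models of $\Gamma_1$ and false in all models of $\Gamma_2$. Every model of $A$ satisfies some $\Gamma_1$, and every model of $\neg B$ satisfies some $\Gamma_2$. By Theorem \ref{thm:mk}, $\bigvee_{\Gamma_1}\bigwedge_{\Gamma_2}C_{\Gamma_1,\Gamma_2}$ is a $W$-interpolant.\qed
\end{proof}

\begin{theorem}[Interpolant existence]\label{thm:existence}
Let $\JL$ be {\sf J}, {\sf JT}, {\sf J4} or $\LP$, let $\CS$ be finitely schematic, and let $S$ be computable in polynomial time. Given $A$, $B$ and $W$, the existence of a $W$-interpolant is decidable in $\Pi^p_2$. For $\LP_\TCS$ the existence of weak interpolants and the existence of strong interpolants are $\Pi^p_2$-complete, even for provable implications.
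\end{theorem}
\begin{proof}
For the upper bound, by Lemma \ref{lem:criterion} it suffices to show that incompatibility of two branches is in NP. Condition 1 was treated in Theorem \ref{thm:complexity}, and condition 2 is immediate.

For condition 3, let $\neg t:F\in\Gamma_i$. Two consecutive transfers cancel. So a joint derivation of $t:F$ on side $i$ is described by a plan for $t:F$ over $\Gamma_1^+\cup\Gamma_2^+$ without gaps, in which every node is labelled with a side. A leaf of kind 4 on side $j$ must use a member of $\Gamma_j^+$. A transfer occurs at each node whose side differs from that of its parent, and at the root if its side is not $i$. Choose the unknowns outside $W$. We need a solution $\theta$ such that $t_\nu:w_\nu\theta$ avoids $W$ at all transfer nodes $\nu$. Since $\theta=\mu\theta$ and $\theta$ fixes $W$, such a solution exists if{f} the most general solution $\mu$ is one. This can be checked in polynomial time on the graph of $\mu$. So the labelled plan is a certificate.

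For the lower bound we use the theorem of Achilleos \cite[Theorem 1]{Achilleos2015} that satisfiability in $\LP_\TCS$ is $\Sigma^p_2$-hard. Thus derivability is $\Pi^p_2$-hard. Given a formula $F$, rename its variables so that it avoids $\{x,p,q\}$. With $a$ as in (\ref{eq:main}), consider the provable implication
\[
\neg F\wedge x:I_p\to a\cdot x:I_q.
\]
If $\vdash F$, then $\bot$ is a strong interpolant.

Otherwise, a complete tableau for $\neg F$ has an open branch $\Gamma$. It extends to a branch $\Gamma_1$ for the antecedent, with $\Gamma_1^+=\Gamma^+\cup\{x:I_p\}$ and with no new negated assertions. Let $\Gamma_2=\{\neg\,a\cdot x:I_q\}$, and let $W$ be the set for weak interpolants, so that $p,q\in W$. Both $E_1$ and $E_2$ are contained in $\Cl(\Gamma_1^+)$. The negated assertions of $\Gamma_1$ avoid $x$. So by (C3), $\Gamma_1$ is open and condition 3 holds for $i=1$.

The only assertion with head $x$ in $\Cl(\Gamma_1^+)$ is $x:I_p$, and it cannot be transferred. Hence $E_2$ has no assertion with head $x$. Therefore $a\cdot x:I_q$ can neither be derived on side 2 nor be transferred there. The branches are compatible, and there is no weak interpolant.\qed
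\end{proof}

\section{Conclusion}

In the usual language, internalization excludes Craig interpolation and Beth definability for every logic of Definition \ref{def:logics}. For {\sf J}, {\sf JT}, {\sf J4} and $\LP$ with finitely schematic constant specifications, queries give uniform interpolation, and they can be combined with internalization. For separating specifications they form the least extension with Craig interpolation, in the sense of Definition \ref{def:extension}.

We have not determined whether a least extension exists for $\LP_\TCS$, whose specification is not separating. For {\sf JD} and {\sf JD4} the positive results eliminate propositional variables only. For the logics with jB or j5 we have given no repair.

\end{document}
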